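\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\pair}[2]{\langle\langle #1,#2\rangle\rangle}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\begin{center}
\LARGE\textsf{A convexity proof of the Poincar\'e-type inequality for
strongly positive densities}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace*{.2in}

\begin{abstract}
We give a short proof of Lanconelli's Poincar\'e-type inequality on
an abstract Wiener space under its original hypotheses: the density
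is a strongly positive element of $\cG_{\sqrt2}$ and the function
belongs to $\DD^{1,3}$. For a finite combination of stochastic
exponentials, the definition of strong positivity shows directly that
an explicit function on $[0,1]$ is nondecreasing and convex. The mean
value theorem then gives both halves of the inequality, and the
general case follows by density. The proof does not use the Gaussian
Poincar\'e inequality, the Nualart--Zakai theorem on Wick squares or
Schur's product theorem. For the same densities and for functions in
$\DD^{m,3}$, Taylor's formula gives the Houdr\'e--Kagan-type bound of
order $m$, upper for odd $m$ and lower for even $m$.
\end{abstract}

\bigskip
\noindent\textbf{Keywords:} Poincar\'e inequality, strong positivity,
Wick product, convexity.

\bigskip
\noindent\textbf{Mathematics Subject Classification (2020):} 60H07,
60H40, 60E15.

\section{Introduction}

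Under a standard Gaussian measure $\mu$, the variance of a smooth
function is at most the mean square of its gradient:
\begin{equation}\label{poincare}
E[F^2]-E[F]^2\leq E[\Vert DF\Vert^2].
\end{equation}
This is the Poincar\'e inequality of Nash \cite{Nash} and Chernoff
\cite{C}. Houdr\'e and Kagan \cite{HK} showed that it is the first in
a sequence of alternating upper and lower bounds involving higher
derivatives, and Houdr\'e and P\'erez-Abreu \cite{HPA} carried those
bounds over to the classical Wiener space.

Lanconelli \cite[Theorem 4.1]{L} found a version of \eqref{poincare}
for measures $\nu\,d\mu$ on an abstract Wiener space which need not
be log-concave. If $\nu\in\cG_{\sqrt2}$ is strongly positive in the
sense of Nualart and Zakai \cite{NZ} and $F\in\DD^{1,3}$, then
\begin{equation}\label{intro}
0\leq E_\nu[F^2]-\pair{F\diamond F}{\nu}\leq E_\nu[\Vert DF\Vert_H^2].
\end{equation}
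Here $E_\nu[G]:=E[\nu G]$ and $\diamond$ is the Wick product; the
other terms are defined below. His proof rests on a theorem, adapted
from \cite{NZ}, that strongly positive functionals are nonnegative on
Wick squares. For the upper bound he combines it with
\eqref{poincare} through Schur's theorem on Hadamard products. For
the lower bound he combines it with an expansion of $F^2$ in Wick
squares of the derivatives of $F$. The passage to $\DD^{1,3}$ uses
Nelson's hypercontractivity theorem.

The purpose of this note is to derive \eqref{intro} from the
definition of strong positivity. For a finite combination $F$ of
stochastic exponentials, consider
\begin{equation}\label{idea}
u(t)=E_\nu\Big[\Gamma(1/\sqrt t)\big((\Gamma(\sqrt t)F)^2\big)\Big],
\qquad 0<t\leq1,
\end{equation}
where $\Gamma$ denotes second quantization. This is a finite sum of
exponential functions of $t$, so it extends to $t=0$, and
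\eqref{intro} reads
\[
0\leq u(1)-u(0)\leq u'(1).
\]
Strong positivity says that $E_\nu[\Gamma(1/\sqrt t)\,\cdot\,]$ is
nonnegative on nonnegative test functions. Differentiating
\eqref{idea} only replaces $F$ by $DF$, and the square by a squared
norm. Hence $u'\geq0$ and $u''\geq0$, which is all we need.

The closest earlier work is by Da Pelo, Lanconelli and Stan. The
expression in square brackets in \eqref{idea} is their product
$F\circ_tF$ from \cite{DLS2}. In \cite{DLS3} they use it to extend
Beckner's inequality to a class of convolution measures. Their
Proposition 3.6 obtains $u(t)\leq u(1)$ by moving $\Gamma(1/\sqrt t)$
onto the density and applying Jensen's inequality. Their upper bound,
Theorem 3.7, again comes from Schur's theorem, positivity on Wick
squares and the corresponding Gaussian inequality. We borrow the
interpolation and the transfer of $\Gamma(1/\sqrt t)$. The step added
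here is to apply this transfer to the derivatives of $u$, which makes
those three ingredients unnecessary. For $\nu=1$ the argument reduces
to the familiar interpolation proof of \eqref{poincare} and its
refinements; see Ledoux \cite{Le} and Houdr\'e, P\'erez-Abreu and
Surgailis \cite{HPAS}.

Section 2 sets up the notation and proves two known norm estimates,
needed only for the final limit. Section 3 recalls strong positivity.
Section 4 contains the proof of \eqref{intro} (Theorem \ref{main})
and of its higher order versions (Theorem \ref{main2}).

\section{Framework}

General references for this section are \cite{J}, \cite{N} and
\cite{PT}. All spaces are real.

\subsection{The spaces $\DD^{k,p}$ and $\cG_\lambda$}

Fix an abstract Wiener space $(H,W,\mu)$. We write $E$ for
integration against $\mu$, $\Vert\cdot\Vert_p$ for the norm of
$\cL^p=\cL^p(W,\mu)$, and $\delta(h)$, $h\in H$, for the associated
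centered Gaussian variables, with
$E[\delta(h)\delta(k)]=\langle h,k\rangle_H$. With $D$ the Malliavin
derivative, $\DD^{k,p}$ is the completion of the smooth cylindrical
functions in the norm
$(\sum_{l=0}^kE[\Vert D^lF\Vert^p_{H^{\otimes l}}])^{1/p}$. By
convention $D^0F=F$, $H^{\otimes0}=\mathbb R$ and $h^{\otimes0}=1$.

For $\lambda>0$, let $\cG_\lambda$ be the Hilbert space of formal
chaos expansions $F=\sum_{n\geq0}\delta^n(f_n)$, with symmetric
$f_n\in H^{\otimes n}$, such that
\[
\Vert F\Vert_{\cG_\lambda}^2
:=\sum_{n\geq0}n!\lambda^{2n}\Vert f_n\Vert_{H^{\otimes n}}^2<\infty .
\]
Put $\cG:=\bigcap_\lambda\cG_\lambda$ and
$\cG^*:=\bigcup_\lambda\cG_\lambda$. The pairing
$\pair FG:=\sum_nn!\langle f_n,g_n\rangle_{H^{\otimes n}}$ identifies
$\cG_{1/\lambda}$ with the dual of $\cG_\lambda$, and it equals
$E[FG]$ on $\cG_1=\cL^2$. The operator $\Gamma(\lambda)$ multiplies
the $n$-th chaos by $\lambda^n$. It is symmetric for the pairing and
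maps $\cG_\lambda$ isometrically onto $\cL^2$.

The stochastic exponentials
\[
\cE(h):=e^{\delta(h)-\Vert h\Vert_H^2/2}
=\sum_{n\geq0}\frac{\delta^n(h^{\otimes n})}{n!},\qquad h\in H,
\]
have mean one and satisfy
\begin{gather}
\cE(h)\cE(k)=e^{\langle h,k\rangle_H}\cE(h+k),\label{product}\\
\Gamma(\lambda)\cE(h)=\cE(\lambda h),\qquad
D^l\cE(h)=\cE(h)h^{\otimes l}.\label{rules}
\end{gather}
Their linear span $\cE$ is thus an algebra contained in $\cG$. We use
the standard fact that $\cE$ is dense in $\cL^p$ and $\DD^{k,p}$ for
$1<p<\infty$. (Polynomials in the $\delta(h)$ are dense
\cite[Chapter 1]{N}, and each monomial is a limit, in these norms, of
iterated difference quotients of $s\mapsto\exp\sum_is_i\delta(h_i)$
at $s=0$.) Since $\Gamma(\lambda)\cE=\cE$, it is also dense in every
$\cG_\lambda$.

\subsection{The Wick product}

On $\cE$, the Wick product is the bilinear operation determined by
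\[
\cE(h)\diamond\cE(k):=\cE(h+k).
\]
Both estimates in the next lemma are known: (i) is a case of the main
inequality of \cite{DLS1}, and (ii) is a case of Nelson's theorem
\cite{Ne}. We include a joint elementary proof so that neither result
has to be quoted. Its idea, to view
$(F,G)\mapsto E[f\cdot(F\diamond G)]$ as a Hilbert--Schmidt form,
comes from the theory of Hankel forms on Fock space \cite{JPR}.

\begin{lemma}\label{bounds}
\textup{(i)} If $F,G\in\cE$, then
$\Vert F\diamond G\Vert_{\cG_{1/\sqrt2}}\leq\Vert F\Vert_2\Vert G\Vert_2$.

\noindent\textup{(ii)} If $\nu\in\cG_{\sqrt2}$ and $\nu\geq0$, then
$\Vert\nu\Vert_3\leq\Vert\nu\Vert_{\cG_{\sqrt2}}$.
\end{lemma}

\begin{proof}
To $f=\sum_ic_i\cE(h_i)\in\cE$ attach the symmetric finite rank
operator $K_fG:=\sum_ic_iE[G\cE(h_i)]\,\cE(h_i)$ on $\cL^2$. By
\eqref{product} and \eqref{rules}, its squared Hilbert--Schmidt norm
is
\[
\tr(K_f^2)=\sum_{i,j}c_ic_je^{2\langle h_i,h_j\rangle_H}
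=\Vert f\Vert_{\cG_{\sqrt2}}^2 .
\]
For $f,F,G\in\cE$ we have
\[
E[f\cdot(F\diamond G)]=E[F\cdot K_fG],\qquad
E[fFG]=\tr(K_fK_FK_G).
\]
Indeed, by linearity we may take $f=\cE(a)$, $F=\cE(b)$, $G=\cE(c)$.
Then both sides of the first identity equal
$e^{\langle a,b+c\rangle_H}$, and both sides of the second equal
$e^{\langle a,b\rangle_H+\langle b,c\rangle_H+\langle c,a\rangle_H}$.
The Hilbert--Schmidt norm dominates the operator norm, so the
Cauchy--Schwarz inequality gives
\[
|E[f\cdot(F\diamond G)]|\leq
\Vert f\Vert_{\cG_{\sqrt2}}\Vert F\Vert_2\Vert G\Vert_2,\qquad
E[fF^2]\leq\Vert f\Vert_{\cG_{\sqrt2}}\Vert F\Vert_{\cG_{\sqrt2}}^2 .
\]
The first bound is (i), by duality. In the second, let $f\to\nu$ in
$\cG_{\sqrt2}$, and then let $F\to\nu$ along a sequence converging
both in $\cG_{\sqrt2}$ and almost surely. As $\nu F^2\geq0$, Fatou's
lemma yields (ii).
\end{proof}

By (i), the Wick product extends uniquely to a continuous bilinear
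map $\cL^2\times\cL^2\to\cG_{1/\sqrt2}$. As in \cite{L}, this
extension defines $\pair{F\diamond F}{\nu}$ for $F\in\cL^2$ and
$\nu\in\cG_{\sqrt2}$.

\section{Strongly positive functions}

\begin{definition}[Nualart and Zakai \cite{NZ}]
An element $\Phi\in\cG^*$ is \emph{positive} if
$\pair{\Phi}{\varphi}\geq0$ for every nonnegative
$\varphi\in\cG$.\footnote{The requirement $\varphi\geq0$ is left
implicit in \cite[Definition 3.1]{L}; it is written out in
\cite[Remark 3.2]{DLS3}.} It is \emph{strongly positive} if
$\Gamma(\lambda)\Phi$ is positive for every $\lambda\geq1$.
\end{definition}

\begin{example}
By \eqref{rules}, every convex combination of stochastic exponentials
is strongly positive. These functions are the densities of finite
mixtures of Cameron--Martin translates of $\mu$. See
\cite[Section 3]{L} for other examples.
\end{example}

Let $\nu\in\cL^2$ be strongly positive. Since $\Gamma(\lambda)$ is
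symmetric and $\cE\subset\cG$, the definition gives
\begin{equation}\label{positive}
E_\nu[\Gamma(\lambda)\varphi]=\pair{\Gamma(\lambda)\nu}{\varphi}\geq0
\qquad\text{for }\lambda\geq1,\ \varphi\in\cE,\ \varphi\geq0 .
\end{equation}
This is the only form in which we use strong positivity. It implies
that $\nu\geq0$ almost surely: take $\lambda=1$ and $\varphi=g^2$,
and let $g\in\cE$ tend to $\mathbf 1_{\{\nu<0\}}$ in $\cL^4$, to get
$E[\nu\mathbf 1_{\{\nu<0\}}]\geq0$.

\section{Main results}

\begin{theorem}[Lanconelli \cite{L}]\label{main}
If $\nu\in\cG_{\sqrt2}$ is strongly positive and $F\in\DD^{1,3}$,
then
\begin{equation}\label{main inequality}
0\leq E_\nu[F^2]-\pair{F\diamond F}{\nu}\leq E_\nu[\Vert DF\Vert_H^2].
\end{equation}
\end{theorem}

The case $\nu=1$ shows what to expect. There the function
\eqref{idea} is $\sum_nn!\Vert f_n\Vert_{H^{\otimes n}}^2t^n$, and
all its derivatives are visibly nonnegative on $(0,1)$. Strong
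positivity preserves this property.

\begin{proof}
Suppose first that $F=\sum_ic_i\cE(h_i)\in\cE$, and define
\[
u(t):=\sum_{i,j}c_ic_j\,e^{t\langle h_i,h_j\rangle_H}
E_\nu[\cE(h_i+h_j)],\qquad t\in\mathbb R .
\]
Then $u$ is smooth and $u(0)=\pair{F\diamond F}{\nu}$. For an integer
$l\geq0$ and $0<t\leq1$, expanding the square with \eqref{product}
gives
\begin{align*}
\varphi_{l,t}
&:=\Big\Vert\sum_ic_i\,\cE(\sqrt t\,h_i)\,h_i^{\otimes l}
\Big\Vert_{H^{\otimes l}}^2\\
&\phantom{:}=\sum_{i,j}c_ic_j\langle h_i,h_j\rangle_H^l\,
e^{t\langle h_i,h_j\rangle_H}\,\cE\big(\sqrt t\,(h_i+h_j)\big).
\end{align*}
Thus $\varphi_{l,t}$ is a nonnegative element of $\cE$, and
$\varphi_{l,1}=\Vert D^lF\Vert_{H^{\otimes l}}^2$ by \eqref{rules}.
The operator $\Gamma(1/\sqrt t)$ turns the last factor into
$\cE(h_i+h_j)$. Hence, by \eqref{positive},
\begin{equation}\label{key}
u^{(l)}(t)=E_\nu\big[\Gamma(1/\sqrt t)\varphi_{l,t}\big]\geq0,
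\qquad
u^{(l)}(1)=E_\nu\big[\Vert D^lF\Vert_{H^{\otimes l}}^2\big].
\end{equation}
In particular $u'$ is nonnegative and nondecreasing on $(0,1]$. The
mean value theorem gives $0\leq u(1)-u(0)\leq u'(1)$, which is
\eqref{main inequality}.

For $F\in\DD^{1,3}$, choose $F_n\in\cE$ converging to $F$ in
$\DD^{1,3}$. Then $F_n^2\to F^2$ and
$\Vert DF_n\Vert_H^2\to\Vert DF\Vert_H^2$ in $\cL^{3/2}$, while
$\nu\in\cL^3$ by Lemma \ref{bounds}(ii). Also
$F_n\diamond F_n\to F\diamond F$ in $\cG_{1/\sqrt2}$ by Lemma
\ref{bounds}(i), while $\nu\in\cG_{\sqrt2}$. So each term of
\eqref{main inequality} passes to the limit.
\end{proof}

\begin{remark}
For a mixture of two translates of $\mu$ on $\mathbb R^n$, Lanconelli
\cite[Section 4]{L} observes that the upper bound follows by
averaging \eqref{poincare}. To treat a general $\nu$ in that way, one
would first have to represent $\nu\,d\mu$, or its finite dimensional
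marginals, as a mixture. The proof above needs no such
representation, and it obtains \eqref{poincare} as the case $\nu=1$.
\end{remark}

\begin{remark}
Let $\nu$ be as in Theorem \ref{main}, $F\in\cE$ and $0<\alpha<1$.
The mean value theorem on $[\alpha,1]$ gives
\[
0\leq E_\nu[F^2]-E_\nu[F\circ_\alpha F]
\leq(1-\alpha)E_\nu[\Vert DF\Vert_H^2].
\]
For such $\nu$ and $F$, this is the Beckner-type inequality of
\cite{DLS3}.
\end{remark}

\subsection{A refinement on abstract Wiener spaces}

Theorem 4.5 of \cite{L} gives upper bounds of odd order on the
classical Wiener space, using the inequalities of \cite{HPA} as an
input. Formula \eqref{key} gives them on every abstract Wiener space,
together with the lower bounds of even order.

\begin{theorem}\label{main2}
Let $\nu\in\cG_{\sqrt2}$ be strongly positive, $m\geq1$ an integer
and $F\in\DD^{m,3}$. If $m$ is odd, then
\[
E_\nu[F^2]-\pair{F\diamond F}{\nu}\leq
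\sum_{l=1}^m\frac{(-1)^{l+1}}{l!}
E_\nu\big[\Vert D^lF\Vert_{H^{\otimes l}}^2\big].
\]
If $m$ is even, the reverse inequality holds.
\end{theorem}

\begin{proof}
Let $F\in\cE$ and let $u$ be as above. Taylor's formula at the point
$1$ provides $\tau\in(0,1)$ such that
\[
u(1)-u(0)=\sum_{l=1}^m\frac{(-1)^{l+1}}{l!}u^{(l)}(1)
+\frac{(-1)^m}{(m+1)!}u^{(m+1)}(\tau),
\]
and the claim follows from \eqref{key}. For general $F$, take
$F_n\in\cE$ converging to $F$ in $\DD^{m,3}$. Then
$\Vert D^lF_n\Vert_{H^{\otimes l}}^2\to
\Vert D^lF\Vert_{H^{\otimes l}}^2$ in $\cL^{3/2}$ for $0\leq l\leq m$,
and Lemma \ref{bounds} lets us pass to the limit as before.
\end{proof}

\end{document}
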